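\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true, allcolors=blue}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\dist}{\partial}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Tight Coreset Bounds for $k$-Clustering of\\ High-Dimensional Data with Low Intrinsic Dimension}
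\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datasets in machine learning often have many coordinates but few degrees of freedom. We ask how much this helps in building an \emph{$\eps$-coreset} for Euclidean $(k,z)$-clustering, where arbitrary high-dimensional data require $\Omega(k\eps^{-2})$ points. Chakraborty, Mukherjee, Revankar and Tran recently obtained size $\tilde O((k/\eps^2)^{d/(d+1)})$ in $\R^d$ under distributional assumptions. Their gain disappears as the ambient dimension $d$ grows.

We replace the ambient dimension by the intrinsic (Assouad) dimension $s$ of the data and remove the distributional assumptions. Centers may lie anywhere in $\R^d$. For fixed $s\ge2$ and $z\ge1$ we give a polynomial-time construction for all $k,d,\eps$, and prove that its size is optimal up to polylogarithmic factors whenever $k\ge2$ and $d$ is at least logarithmic in $k/\eps$. For constant $k$ the optimal size is
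\[
\tilde\Theta\Big(\min\Big\{(d/\eps^2)^{\frac{s}{s+2}},\ \eps^{-\frac{2s(s+2)}{s^2+2s+4}}\Big\}\Big),
\]
so the exponent of $1/\eps$ stays below $2$ however large $d$ is. For $k$-means with $k$ and $d$ large it is $\tilde\Theta(k\,\eps^{-4s(s+1)/(s+2)^2})$. In the setting of Chakraborty et al.\ with $d\ge2$, the same method gives $\tilde O((k/\eps^2)^{d/(d+2)})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a dataset is too large to be processed repeatedly, it pays to compress it once into a small weighted sample that answers every query of a given type almost as well as the original. Such a sample is called a \emph{coreset}. Clustering is one of its oldest applications~\cite{HM04,Che09}. In \emph{$(k,z)$-clustering}, a query is a set $C$ of $k$ centers, and its answer is the sum of the $z$-th powers of the distances from the data points to $C$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An $\eps$-coreset reproduces all these answers within a factor $1\pm\eps$.

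For arbitrary Euclidean data of unrestricted dimension, the optimal size is now known to be
\begin{equation}\label{eq:worst}
\tilde\Theta\big(\min\{k^{(2z+2)/(z+2)}\eps^{-2},\ k\eps^{-z-2}\}\big);
\end{equation}
see \cite{CLSS22,HLW24,HHLX26}. For $k$-means, several assumptions bring this down to $\tilde O(k\eps^{-2})$. Among them are cost stability~\cite{BCP24}, generation by a balanced isotropic Gaussian mixture~\cite{HHX26}, and bounded doubling dimension of the whole space, centers included~\cite{CSS21}. All these bounds are at least quadratic in $1/\eps$. Smaller exponents are known on the line~\cite{HK07}, and for a single center in low dimension~\cite{HHHW23,AS24}.

Chakraborty, Mukherjee, Revankar and Tran~\cite{CMRT26} obtained a subquadratic bound for general $k$. Using determinantal point processes, they construct coresets of size $\tilde O(k^{d/(d+1)}\eps^{-2d/(d+1)})$ in $\R^d$ for fixed $d$. They assume that the centers lie in a bounded set, that the average cost is bounded below, and that the sampler has a variance bound which is available for suitable i.i.d.\ data. The lower bounds behind \eqref{eq:worst}, however, use dimensions that grow with $1/\eps$, and there the exponent $2d/(d+1)$ gains nothing. Johnson--Lindenstrauss projection does not help, since it leaves at least $\eps^{-2}$ dimensions. The high-dimensional case is posed as an open question in~\cite{CMRT26}.

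This leads to the question we study. If the data are intrinsically low-dimensional, but the centers range over a space of arbitrarily high dimension, how small can a coreset be?

\head{Our Contribution.}
We answer this up to polylogarithmic factors. A dataset has \emph{intrinsic dimension $s$} if each subset of diameter $R$ splits into $O((R/r)^s)$ parts of diameter $r$, for all $r\le R$.

\begin{theorem}[Informal]\label{thm:informal}
Fix $s\ge2$ and $z\ge1$. Every dataset in $\R^d$ of intrinsic dimension $s$ has an efficiently constructible $\eps$-coreset for $(k,z)$-clustering of size $\tilde O(km_*)$, where $m_*=m_*(k,d,\eps)$ is given by Definition~\ref{def:rate}. If $k\ge2$ and $d$ exceeds a constant times $\log(k/\eps)$, some such dataset requires $\tilde\Omega(km_*)$ points. For constant $k$,
\[
m_*=\Theta\Big(\min\Big\{(d/\eps^2)^{\frac{s}{s+2}},\ \eps^{-\frac{2s(s+2)}{s^2+2s+4}}\Big\}\Big).
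\]
\end{theorem}

The hidden factors depend neither on $d$ nor on the number of points. The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Corollary~\ref{cor:explicit} evaluates $m_*$, and Table~\ref{tab} lists some of the exponents.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccccc}
\toprule
 & general $s$ & $s=2$ & $s=3$ & $s=4$ & arbitrary data\\
\midrule
constant $k\ge2$, any $z$ & $\frac{2s(s+2)}{s^2+2s+4}$ & $4/3$ & $30/19$ & $12/7$ & $2$\\
$k$-median, large $k$ & $\frac{s(3s+2)}{(s+1)(s+2)}$ & $4/3$ & $33/20$ & $28/15$ & $3$\\
$k$-means, large $k$ & $\frac{4s(s+1)}{(s+2)^2}$ & $3/2$ & $48/25$ & $20/9$ & $4$\\
\bottomrule
\end{tabular}
\caption{The exponent $\gamma$ in the optimal size $\tilde\Theta(k\eps^{-\gamma})$ when $d$ is unrestricted. The last column is \eqref{eq:worst}.}
\label{tab}
\end{table}

The result improves the main theorem of~\cite{CMRT26} in two ways. First, low intrinsic dimension alone gives a subquadratic dependence on $1/\eps$ for fixed $k$, in the high-dimensional regime where the $\Omega(k\eps^{-2})$ lower bound applies. Second, the exponent is better even if we use no structure and take $s=d\ge2$. For $z\le2$, every dataset in $\R^d$ then has a coreset of size $\tilde O_d(k\eps^{-2d/(d+2)})$. Under the boundedness and cost assumptions of~\cite{CMRT26} we obtain $\tilde O_d(k^{d/(d+2)}\eps^{-2d/(d+2)})$ for all $z$ (Corollary~\ref{cor:bounded}).

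The lower bound shows that intrinsic dimension cannot simply be substituted for ambient dimension. Two-dimensional data in the plane have $2$-means coresets of size $\tilde O(1/\eps)$, whereas two-dimensional data in a large space can require $\tilde\Omega(\eps^{-4/3})$ points. For $s\ge4$ and large $k$, even $\tilde O(k\eps^{-2})$ points do not suffice for $k$-means. The reason is that one center has enough coordinates to behave independently on many pieces of the data. Both of our proofs come down to counting these pieces.

On the technical side, our construction repeatedly moves weight at random inside small triples of points. Halving along short matchings is a standard method in discrepancy theory~\cite{MWW93,Phi13}. Decomposing the data by distance to an approximate solution goes back to~\cite{HM04,Che09}, preserving both mass and cost to that solution is done in~\cite{BCJ22,HHLX26}, and chaining is used for coresets in~\cite{CLSS22}. Our entropy estimate combines the perceptron argument of~\cite{Zha02} with the nearest-point device of terminal embeddings~\cite{MMMR18}. Its exponent is the one familiar from entropy bounds for convex hulls~\cite{CKP99}. The main new step is to split the data into query-dependent \emph{bundles}, which together see only $\tilde O(k)$ centers, and to chain inside each bundle separately. The lower bound builds on~\cite{HLW24} and especially~\cite{HHLX26}, from which we take distant copies, centers shared between orthogonal groups, and parity tests controlled by a fourth moment. What we add is a way to place these ingredients inside an $s$-dimensional set, and a threshold test that works with as few as two centers.

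\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notations.}
The parameters $s\ge2$, $z\ge1$ and $\Lambda\ge1$ are fixed real numbers. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on them. A tilde also hides powers of $\log(k/\eps)$ with such exponents. We assume $0<\eps\le1/2$. Logarithms are to base two, and a power of two may have a negative exponent. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$.

\head{$(k,z)$-Clustering and Coresets.}
A dataset is a finite set $\Pc\subset\R^d$ with positive weights $w_x$. It is unweighted if all weights are $1$. A \emph{query} is a nonempty set $C\subset\R^d$ of at most $k$ centers. We write
\[
\dist(x,C)=\min_{c\in C}\|x-c\|,\qquad f_C(x)=\dist(x,C)^z,\qquad \cost_w(C)=\sum_{x\in\Pc}w_xf_C(x).
\]

\begin{definition}[Coreset]
An \emph{$\eps$-coreset} is a vector $w'$ of nonnegative weights on $\Pc$ such that $|\cost_{w'}(C)-\cost_w(C)|\le\eps\cost_w(C)$ for every query $C$. Its size is its number of nonzero entries.
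\end{definition}

We use the known fact that, for fixed $z$, one can find in polynomial time a query whose cost is $O(1)$ times the minimum~\cite{MP03,GT08}. Arithmetic on real numbers has unit cost.

\head{Intrinsic dimension.}
We use the following quantitative form of Assouad dimension.

\begin{definition}
A set is \emph{$(s,\Lambda)$-dimensional} if, for all $0<r\le R$, each of its subsets of diameter at most $R$ can be partitioned into at most $\Lambda(R/r)^s$ parts of diameter at most $r$.
\end{definition}

This property passes to subsets. It implies the \emph{packing bound}: a ball of radius $O(r)$, centered anywhere in $\R^d$, contains $O(1)$ points of any $r$-separated subset of $\Pc$.

\begin{definition}[Rate function]\label{def:rate}
For real $b,t,m,k\ge1$, let
\begin{align*}
H(b,t,m)&=\min\Big\{d,\ (t^sm)^{\frac2{s+2}},\ \max\big\{b,(bm)^{\frac2{s+2}}\big\}\Big\},\\
\Psi_k(m)&=\max_{b,t\ge1,\ bt^z\le k}\ \frac1{t\,m^{1/s}}\min\bigg\{1,\sqrt{\frac{t^zH(b,t,m)}{m}}\bigg\}.
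\end{align*}
We let $m_*$ be the solution of $\Psi_k(m_*)=\eps$.
\end{definition}

To read this definition, picture $k$ clusters of radius $1$, each represented by $m$ points. A query serves $b$ neighboring clusters from distance $t$ and spends $bt^z$ centers on them. Each of these centers can act independently on $H$ pieces of the data, and $\Psi_k(m)$ is the largest relative error that results. Proposition~\ref{prop:rate} shows that $m_*$ is well defined, that $1\le m_*\le\eps^{-s}$, and that for $\lambda\ge1$,
\begin{equation}\label{eq:rate}
\Psi_k(m)\ge1/m,\qquad \Psi_k(\lambda m)\le\lambda^{-1/s}\Psi_k(m),\qquad \Psi_{\lambda k}(m)\le\lambda^{3/2}\Psi_k(m).
\end{equation}

\head{Samplers via signed triples.}
Let $\Gc$ be a family of disjoint triples in $\Pc$, and let $\phi$ be a function on $\Pc$. For each $G\in\Gc$, choose a nonzero vector $(\lambda_x)_{x\in G}$ with
\[
\sum_{x\in G}\lambda_x=0,\qquad \sum_{x\in G}\lambda_x\phi(x)=0,
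\]
scaled so that $\max_{x\in G}|\lambda_x|/w_x=1$.

\begin{definition}[Triple sampler]
The \emph{triple sampler preserving $\phi$} draws independent uniform signs $\sigma_G$. It sets $w'_x=w_x+\sigma_G\lambda_x$ for $x\in G$, and leaves all other weights unchanged.
\end{definition}

The new weights are nonnegative. In each triple, one of the two signs makes a weight vanish. So with probability at least $1/2$, at least half of the triples lose a point; we call such a draw \emph{successful}. For a function $f$, put
\[
e_G(f)=\sum_{x\in G}\lambda_xf(x),\qquad \Ec_{\Gc}(f)=\sum_{G\in\Gc}\sigma_Ge_G(f).
\]
Then $\cost_{w'}(C)-\cost_w(C)=\Ec_\Gc(f_C)$.

\section{Coreset Construction from Intrinsic Dimension}\label{sec:upper}

\subsection{General triple sampler guarantees}

We first bound the error of the sampler on a bounded piece of the data. Let $N\ge2$ and $L=\log N$. Let $X\subset\R^d$ have at most $N$ points, each of weight at most $u$, and let $\Gc$ consist of at most $n$ disjoint triples in $X$, where $n\ge1$. For a length $\ell>0$ and a number $H\ge1$, we assume:
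\begin{enumerate}[label=\textbf{(A.\arabic*)},leftmargin=*]
\item\label{a1} $\sum_{G\in\Gc}\diam(G)^2\lesssim Ln\ell^2$.
\item\label{a2} Either $H\ge d$, or $X$ splits into $O(H)$ parts of diameter at most $\ell\sqrt H$.
\end{enumerate}

\begin{theorem}[Uniform Error Bound]\label{thm:chain}
Assume \ref{a1} and \ref{a2}, and let $\ell\le R\lesssim N^2\ell$ and $j,y\ge1$. With probability at least $1-N^{-y}$, the bound
\[
|\Ec_\Gc(f_C)|\lesssim L^{3/2}\,uR^{z-1}\ell\,\sqrt{n(jH+y)}
\]
holds for all sets $C$ of at most $j$ centers, each within distance $R$ of every point of $X$.
\end{theorem}

\begin{proof}
Let $\alpha_i=2^{-i}\ell$ for $0\le i\le I=\lceil L\rceil$. By \ref{a2} and Proposition~\ref{prop:entropy}, there is a set $Y_i$ of allowed centers with $\log|Y_i|\lesssim4^iLH$ and the following property: every allowed center has a substitute in $Y_i$ whose distances to the points of $X$ differ from its own by at most $\alpha_i$. Let $C_i\subseteq Y_i$ consist of the substitutes for the centers of $C$. Then $|f_{C_i}-f_C|\le zR^{z-1}\alpha_i$ on $X$. Write
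\[
f_C=f_{C_0}+\sum_{i=1}^I(f_{C_i}-f_{C_{i-1}})+(f_C-f_{C_I}).
\]
The entries of $\lambda$ sum to zero on each triple, so $|e_G(f_{C_0})|\lesssim uR^{z-1}\diam(G)$. We also have $|e_G(f_{C_i}-f_{C_{i-1}})|\lesssim uR^{z-1}\alpha_i$. As $C$ varies, at most $\exp(O(4^ijLH))$ functions occur at level $i$.

Hoeffding's inequality states that $|\Ec_\Gc(f)|\le\sqrt{2v\sum_Ge_G(f)^2}$ except with probability $2e^{-v}$. At level $i$ we take $v$ to be a large constant times $L(4^ijH+y)$, and apply a union bound over all functions and levels. With probability at least $1-N^{-y}$, level $0$ then contributes $O(uR^{z-1}\ell L\sqrt{n(jH+y)})$ by \ref{a1}, and level $i\ge1$ contributes at most a constant times
\[
uR^{z-1}2^{-i}\ell\sqrt{nL(4^ijH+y)}\le uR^{z-1}\ell\sqrt{nL(jH+y)}.
\]
The remainder $f_C-f_{C_I}$ contributes $O(NuR^{z-1}\alpha_I)=O(uR^{z-1}\ell)$. Summing over the levels proves the claim.
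\end{proof}

\subsection{Euclidean $(k,z)$-Clustering}

We now pass from additive error on a bounded piece to relative error on the whole dataset.

\begin{theorem}[Coreset Size for Euclidean $(k,z)$-Clustering]\label{thm:upper}
There is a randomized algorithm that, given $k\ge1$, $\eps$ and an $(s,\Lambda)$-dimensional weighted dataset in $\R^d$, runs in expected polynomial time and returns with probability at least $0.99$ an $\eps$-coreset of size $O(km_*\log^{10s}(k/\eps))$.
\end{theorem}

The algorithm repeats the following round.

\begin{proposition}\label{prop:round}
Let $(\Pc,w)$ be $(s,\Lambda)$-dimensional with $N$ points, and suppose that $m=N/k$ exceeds a sufficiently large constant. Put $L=\log N$. In expected polynomial time one can find nonnegative weights $w'$, supported on at most $0.9N$ points, such that with probability at least $1-2N^{-2}$,
\[
|\cost_{w'}(C)-\cost_w(C)|\lesssim L^5\,\Psi_k(m)\cost_w(C)\qquad\text{for every query }C.
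\]
\end{proposition}

\begin{proof}
Steps 1 and 2 describe the construction. Step 3 defines a good event, and Steps 4--6 bound the error of an arbitrary query on that event.

\step{Step 1: anchors and blocks.}
Compute a constant-factor approximate solution $A_0$. Around each $x\in\Pc$, take the smallest closed ball that contains at least $m$ points of $\Pc$, and call its radius $\varrho_x$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. At most $k$ are kept. Adding their centers to $A_0$ gives a set $A$ of at most $2k$ \emph{anchors}. The distance $r_x=\dist(x,A)$ satisfies $r_x\le2\varrho_x$.

Assign each $x$ to a nearest anchor $a(x)$. The points assigned to $a$ form its \emph{cluster}, whose total weight we call $W_a$. Let $\Delta=\sum_xw_xr_x^z$. For every query $C$,
\begin{equation}\label{eq:anchor}
\Delta\lesssim\cost_w(C),\qquad \sum_{a\in A}W_a\,\dist(a,C)^z\lesssim\cost_w(C).
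\end{equation}
The second bound follows from the first and from $\dist(a(x),C)\le r_x+\dist(x,C)$. Call $x$ \emph{light} if
\begin{equation}\label{eq:light}
r_x>0,\qquad w_xr_x^z\le8\Delta/N,\qquad w_x\le16W_{a(x)}/m.
\end{equation}
At most $2k+N/8+2k\cdot m/16=2k+N/4$ points are not light.

For each power of two $r$, consider the light points with $16r\le r_x<32r$. Choose a maximal $r$-separated subset of them, and assign each of them to a nearest chosen point. The resulting parts are the \emph{blocks}. For a block $B$, let $x_B$ be its chosen point, $r_B$ its value of $r$, and $u_B$ its largest weight. Every $x\in B$ satisfies $\|x-x_B\|\le r_B$ and $\|a(x)-x_B\|\le33r_B$. Since $r_B<\varrho_{x_B}$, we have $|B|<m$. By \eqref{eq:light}, $u_Br_B^z\lesssim\Delta/N$.

\step{Step 2: triples.}
From each block, repeatedly remove a triple of smallest diameter until at most two points remain. These are the \emph{inner triples}. By Proposition~\ref{prop:triples}, the inner triples of $B$ satisfy
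\begin{equation}\label{eq:diam}
\sum_G\diam(G)\lesssim r_Bm^{1-1/s},\qquad \sum_G\diam(G)^2\lesssim Lr_B^2m^{1-2/s}.
\end{equation}
In each cluster, sort the remaining light points by $r_x$ and group them into consecutive \emph{leftover triples}. At most two light points per cluster stay unused. Altogether there are at least $(3N/4-6k)/3\ge N/5$ triples.

Run the triple sampler preserving $\phi(x)=r_x^z$, and redraw until the draw is successful. This deletes at least $N/10$ points and at most doubles the probability of any event. It therefore suffices to prove the error bound for a single draw, with probability at least $1-N^{-2}$.

\step{Step 3: bundles.}
Let $K_0$ be a constant, to be fixed in Step 6. A \emph{bundle} consists of a nonempty set $Q$ of blocks and two powers of two, $D$ and $t\ge1$, such that the union $X_Q$ of the blocks has diameter at most $4D$ and
\[
D/(2N)\le r_B\le K_0D/t\qquad\text{for all }B\in Q.
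\]
Put $b=|Q|$, $u_Q=\max_{B\in Q}u_B$, $\ell=Dm^{-1/s}/t$ and $H=H(b,t,m)$. Let $\Ec_Q$ denote the error from the inner triples of the blocks in $Q$.

By \eqref{eq:diam}, these triples satisfy \ref{a1} with $n=bm$. To check \ref{a2}, we split either $X_Q$ as a whole, or each block separately, into parts of diameter $\ell\sqrt H$. The two numbers of parts are
\[
O\big(1+t^sm/H^{s/2}\big)\qquad\text{and}\qquad O\big(b+bm/H^{s/2}\big).
\]
The first is $O(H)$ if $H=(t^sm)^{2/(s+2)}$. The second is $O(H)$ if $H=\max\{b,(bm)^{2/(s+2)}\}$. In the remaining case $H=d$.

Apply Theorem~\ref{thm:chain} with $R=72D$ and $y=b+5$. This is allowed because $t\le2K_0N$. Given $Q$, there are $O(L^2)$ choices of $(D,t)$. So for each $b\le N$ there are at most $N^{b+2}$ choices of a bundle and an integer $j\le k$. By a union bound, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:good}
|\Ec_Q(f_{C'})|\lesssim L^{3/2}\,\frac{u_QD^z}{t\,m^{1/s}}\,\min\Big\{bm,\ \sqrt{bm\,(j+b)\,H(b,t,m)}\Big\}
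\end{equation}
for every bundle and every set $C'$ of $j\le k$ centers, each within $72D$ of all points of $X_Q$. The first entry of the minimum holds for all signs, by the first bound in \eqref{eq:diam}. From now on we assume \eqref{eq:good}.

\step{Step 4: only few blocks matter.}
Fix a query $C$. Write $\Gamma=\cost_w(C)$, $T_B=\dist(x_B,C)$ and $\delta_a=\dist(a,C)$. Call a block $B$
\[
\text{\emph{near} if }T_B\le66r_B,\qquad \text{\emph{far} if }66r_B<T_B\le Nr_B,\qquad \text{\emph{remote} if }T_B>Nr_B.
\]
A near block is \emph{quiet} if $|\dist(x,C)-r_x|\le r_B/N$ for all $x\in B$, and \emph{active} otherwise. Points inherit the type of their block. Far blocks and active blocks are called \emph{live}.

If $B$ is not near and meets the cluster of $a$, then
\begin{equation}\label{eq:far}
T_B/2\le\delta_a\le3T_B/2.
\end{equation}
For a far block this gives $\delta_a/(2N)\le r_B\le\delta_a$. By the packing bound, each cluster meets $O(L)$ far blocks.

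If $B$ is active, then some center and some anchor lie within $68r_B$ of $x_B$ and are more than $r_B/N$ apart. Apply Proposition~\ref{prop:charge} to $Y=A\cup C$ and the pairs $(x_B,r_B)$. These two points have distinct representatives in $Y(x_B,r_B)$, so there are $O(kL)$ active blocks.

There are thus $O(kL)$ live blocks. For each of them, let $D_B$ be the least power of two that is at least $\max\{T_B,r_B\}$. An active block has $u_BD_B^z\lesssim\Delta/N$. A far block has $u_BD_B^z\lesssim W_a\delta_a^z/m$, where $a$ is the anchor of its heaviest point. Together with \eqref{eq:anchor}, the two counts give
\begin{equation}\label{eq:live}
\sum_{B\text{ live}}u_BD_B^z\lesssim L\Gamma/m.
\end{equation}

\step{Step 5: all triples except the inner triples of live blocks.}
In a triple of three remote points, the distances to $C$ agree within a factor $1+O(1/N)$. Indeed, they are all that close to $T_B$ for an inner triple, and to $\delta_a$ for a leftover triple. As mass is preserved, $|e_G(f_C)|\lesssim N^{-1}\sum_{x\in G}w_xf_C(x)$. In a triple of three quiet points, preservation of $r_x^z$ gives $|e_G(f_C)|\lesssim N^{-1}\sum_{x\in G}w_xr_x^z$. These two kinds of triples contribute $O(\Gamma/N)$ in total.

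Call the other leftover triples \emph{mixed}. In the cluster of $a$, a remote point has $r_x<64\delta_a/N$ by \eqref{eq:far}, while a near point has $\delta_a\le99r_B\le7r_x$. So all remote points precede all near points in the sorted order, and at most one leftover triple of the cluster contains both types. Every other mixed triple contains a live point. Each block has at most two leftover points. It follows that there are $O(kL)$ mixed triples, and that in each cluster only $O(L)$ of them contain a point that is not near.

For mixed triples we use $|e_G(f_C)|\le\sum_{x\in G}w_xf_C(x)$. A near point contributes $O(\Delta/N)$. Any other point of the cluster of $a$ contributes $O(W_a\delta_a^z/m)$. By \eqref{eq:anchor}, the total is $O(L\Gamma/m)$.

\step{Step 6: the inner triples of live blocks.}
For a live block $B$, let $t_B\ge1$ be the least power of two with $u_BD_B^z\le t_B^z\,\Gamma/N$. If $t_B>1$, then $u_BD_B^z>(t_B/2)^z\Gamma/N\gtrsim t_B^zu_Br_B^z$. If $t_B=1$, we still have $r_B\le D_B$. Hence $D_B/(2N)\le r_B\le K_0D_B/t_B$ for a constant $K_0$ that does not depend on $C$. By \eqref{eq:live} and the count of live blocks,
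\begin{equation}\label{eq:tsum}
\sum_{B\text{ live}}t_B^z\lesssim kL.
\end{equation}

For each pair $(D,t)$, consider the live blocks with $(D_B,t_B)=(D,t)$. Choose a maximal $D$-separated subset of their points $x_B$, and assign each block to the chosen point nearest to $x_B$. This partitions the live blocks into bundles. Let $x_Q$ be the chosen point of the bundle $Q$. Each $x\in X_Q$ satisfies $\|x-x_Q\|\le2D$ and $\dist(x,C)\le2D$.

Let $C_Q=C(x_Q,D)$ be the subset of $C$ given by Proposition~\ref{prop:charge}, and let $j_Q=|C_Q|$. Its centers lie within $72D$ of all points of $X_Q$, and $0\le\dist(x,C_Q)-\dist(x,C)\le D/N$ on $X_Q$. By \eqref{eq:live}, replacing $C$ by $C_Q$ in every bundle changes the total error by at most
\[
O\Big(\sum_{B\text{ live}}mu_BD_B^z/N\Big)=O(L\Gamma/N).
\]
Applying Proposition~\ref{prop:charge} once for each of the $O(L)$ values of $t$ gives $\sum_Qj_Q\lesssim kL^2$. Define the \emph{budget} of a bundle by $\beta_Q=j_Q+bt^z$. By \eqref{eq:tsum},
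\[
\beta_Q\lesssim kL,\qquad \sum_Q\beta_Q\lesssim kL^2.
\]
Let $\tau=(\beta_Q/b)^{1/z}$, so that $\tau\ge t$ and $b\tau^z=\beta_Q$. In \eqref{eq:good} we use $u_QD^z/t\le\tau^{z-1}\Gamma/N$, $j_Q+b\le b\tau^z$ and $H(b,t,m)\le H(b,\tau,m)$. This yields
\[
|\Ec_Q(f_{C_Q})|\lesssim L^{3/2}\,\frac{\Gamma}{N}\cdot\frac{\beta_Q\,m}{\tau\,m^{1/s}}\min\bigg\{1,\sqrt{\frac{\tau^zH(b,\tau,m)}{m}}\bigg\}
\le L^{3/2}\,\Gamma\,\frac{\beta_Q}{k}\,\Psi_{\beta_Q}(m).
\]
By \eqref{eq:rate}, $\Psi_{\beta_Q}(m)\lesssim L^{3/2}\Psi_k(m)$. The sum over all bundles is therefore $O(L^5\Psi_k(m)\Gamma)$. Since $\Psi_k(m)\ge1/m$, this absorbs all the other error terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M=km_*$ and $\lambda_0=K\log^{10s}(2M)$ for a large constant $K$. Apply Proposition~\ref{prop:round} as long as more than $\lambda_0M$ points have positive weight. The support remains $(s,\Lambda)$-dimensional. By \eqref{eq:rate}, a round that starts with $\lambda M$ points has relative error at most a constant times
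\[
\log^5(\lambda M)\,\lambda^{-1/s}\eps\lesssim\log^5(2M)\,\lambda^{-1/(2s)}\eps.
\]
The values of $\lambda$ decrease geometrically and exceed $\lambda_0$. So for large $K$ the errors sum to at most $\eps/2$, and the failure probabilities sum to at most $0.01$. Composing the rounds gives an $\eps$-coreset. Finally, $\log(2M)\lesssim\log(k/\eps)$.
\end{proof}

The next corollary evaluates $m_*$. Its proof is a calculation, given in Appendix~\ref{app:rate}.

\begin{corollary}[Explicit Sizes]\label{cor:explicit}
Let $p=2s/(s+2)$ and $\theta=z+p-2\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is constant, then $m_*\asymp\min\{(d/\eps^2)^{s/(s+2)},\ \eps^{-2s(s+2)/(s^2+2s+4)}\}$.
\item We always have $m_*\le\eps^{-s(z+p)/(s+z)}$. Equality holds if $k$ and $d$ are both at least this number.
\item If $1\le z\le2$, then
\[
m_*=\min\Big\{(d/\eps^2)^{\frac s{s+2}},\ (d^{\theta/p}/\eps^2)^{\frac s{s+z}},\ \eps^{-\frac{s(z+p)}{s+z}},\ \max\{m_1,m_2\}\Big\},
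\]
where
\[
m_1=\big(k^{\frac\theta{s+z}}/\eps^2\big)^{\frac s{s+2-p}},\qquad
m_2=\big(k^{\frac\theta{z+p}}/\eps^2\big)^{\frac{s(z+p)}{s(z+p)+2z}}.
\]
\end{enumerate}
\end{corollary}

Letting $s\to\infty$ formally in (iii) reproduces both terms of \eqref{eq:worst}, as well as the $k$-median bound $\tilde O(k\sqrt d\,\eps^{-2})$ of~\cite{PoC26}.

For a direct comparison with~\cite{CMRT26}, we also state what Theorem~\ref{thm:chain} gives under their boundedness and cost assumptions.

\begin{corollary}[Bounded Instances]\label{cor:bounded}
Let $\Pc$ be an $(s,\Lambda)$-dimensional subset of the unit ball, of total weight $W$, and let $0<c\le1$. In expected polynomial time one can compute nonnegative weights on
\[
\min\bigg\{\Big(\frac{kd}{c^2\eps^2}\Big)^{\frac s{s+2}},\ \Big(\frac{k}{c^2\eps^2}\Big)^{\frac{s(s+2)}{s^2+2s+4}}\bigg\}\cdot O\Big(\log^{O(1)}\frac{k}{c\eps}\Big)
\]
points that, with probability at least $0.99$, have relative error at most $\eps$ on every query in the unit ball whose cost is at least $cW$.
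\end{corollary}

\begin{proof}
Suppose that $N$ points remain, with $N$ larger than a constant. At least $N/2$ of them have weight at most $2W/N$. Form triples among these as in Proposition~\ref{prop:triples}, and draw from the sampler with $\phi=0$ until it is successful. This preserves $W$ and deletes $\Omega(N)$ points. Theorem~\ref{thm:chain} applies with $n=N$, $\ell=N^{-1/s}$, $H=\min\{d,N^{2/(s+2)}\}$, $j=k$ and $R=y=2$. The additive error of the round is therefore
\[
O\big(W\,N^{-1/s}\sqrt{kH/N}\,\log^{3/2}N\big).
\]
The quantity $N^{-1/s}\sqrt{kH/N}$ equals $c\eps$ when $N$ is the stated minimum, and it decays at least as fast as $N^{-1/s}$. Summing over rounds as in the proof of Theorem~\ref{thm:upper} gives total error at most $c\eps W$.
\end{proof}

\paragraph{Discussions on Assumptions}

\begin{remark}[Which datasets are covered]
A set of doubling dimension at most $s$ is $(s,2^{O(s)})$-dimensional. Any subset of a bi-Lipschitz image of $\R^s$ is $(s,\Lambda)$-dimensional, with $\Lambda$ depending only on $s$ and the distortion. The points need not be random, and we assume nothing about their weights or aspect ratio. The assumption concerns only the data. Bounds for doubling metrics~\cite{CSS21,HHLX26} also require the space of centers to be doubling.
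\end{remark}

\begin{remark}[Comparison with determinantal sampling]
The constants in~\cite{CMRT26} depend on the lower bound $c$ for the average cost. With the same convention and $s=d\ge2$ fixed, Corollary~\ref{cor:bounded} replaces their $(k/\eps^2)^{d/(d+1)}$ by $(k/\eps^2)^{d/(d+2)}$, and it needs no variance hypothesis. For $d=1$, taking $s=2$ recovers their bound. Both bounds look sublinear in $k$ only because $c$ is hidden: centers placed on a grid show that $c=O_d(k^{-z/d})$ if all queries in the ball are allowed. Theorem~\ref{thm:upper} has no such parameter.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are constants $\Lambda_0$ and $K$, depending only on $s$ and $z$, with the following property. For all $k\ge2$, $\eps\le1/2$ and $d\ge K\log(k/\eps)$, there is an unweighted $(s,\Lambda_0)$-dimensional dataset in $\R^d$ all of whose $\eps$-coresets have size $\Omega(km_*/\log^{4s}(k/\eps))$. This holds even if negative weights are allowed.
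\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with Corollary~\ref{cor:explicit}, give Theorem~\ref{thm:informal}.

\begin{proof}
Let $m\le m_*$ be a power of two with $m\ge1$, and in this proof let $L=\lceil3\log(2km)\rceil$. Then $L\lesssim\log(k/\eps)$. We construct a dataset with at least $km/4$ points such that any real weights supported on at most half of it have relative error $\Omega(L^{-4}\Psi_k(m))$ on some query.

This suffices. By \eqref{eq:rate}, $\Psi_k(m)\ge(m_*/m)^{1/s}\eps$. So the error exceeds $\eps$ when $m$ is the largest power of two below a small constant times $m_*/\log^{4s}(k/\eps)$. If that number is less than $1$, the claimed bound is $O(k)$, and we use $k+1$ collinear points instead: weights supported on at most $k$ of them give cost zero to a query of positive cost.

\step{Step 1: parameters.}
Let $(b_1,t)$ attain the maximum in $\Psi_k(m)$. Then $t^z\le m$, since otherwise lowering $t$ to $m^{1/z}$ would increase the value. Put $H_1=\min\{H(b_1,t,m),m/t^z\}\ge1$. Write $\lfloor\cdot\rfloor_2$ for rounding down to a power of two, and define
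\begin{gather*}
\ell=m^{-1/s},\qquad H=\lfloor\max\{1,H_1/4\}\rfloor_2,\qquad \rho=\ell\sqrt H,\qquad b=\lfloor\max\{1,H\min\{1,\rho^s\}\}\rfloor_2,\\
k'=\lfloor k/2\rfloor_2,\qquad j=\lfloor\min\{bt^z,k'\}\rfloor_2,\qquad n_0=bm/H,\qquad q=n_0/j.
\end{gather*}
Note that $H\rho^s=H^{(s+2)/2}/m$. The three entries of $H(b_1,t,m)$ give, in order,
\[
H\le\max\{1,d/4\},\qquad H\rho^s\le t^s,\qquad b\le\max\{1,b_1/4\}.
\]
Since $b_1t^z\le k<4k'$, we get $b\le j\le k'$ and $j\asymp bt^z$. The number $q$ is a power of two with $q\ge m/(Ht^z)\ge1$ and $q\asymp m/(Ht^z)$. Hence
\begin{equation}\label{eq:value}
\Psi_k(m)\asymp\frac{\ell}{t\sqrt q}.
\end{equation}
We have $b\le H$ and so $n_0\le m$, with equality in both if $\rho>1$. Considering the cases $\rho\le1$ and $\rho>1$ separately gives
\begin{equation}\label{eq:scales}
\max\{1,\rho\}\,\ell\,n_0^{1/s}\gtrsim\rho,\qquad \max\{1,\rho\}\,b^{1/s}\le t.
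\end{equation}

\step{Step 2: the dataset.}
One \emph{copy} has a point for each string $\omega\in\{0,1\}^{\log(bm)}$. Two strings lie in the same \emph{cluster} if they agree at all positions $i$ with $2^i>m$. They lie in the same \emph{group} if they agree at all positions with $2^i>n_0$. So there are $b$ clusters of size $m$, and $H$ groups of size $n_0=jq$. Define
\[
\mu_i=\begin{cases}\ell\,2^{i/s}&\text{if }2^i\le n_0,\\ 2\max\{1,\rho\}\,\ell\,2^{i/s}&\text{otherwise,}\end{cases}
\qquad
\Phi(\omega)=\sum_i\omega_i\mu_i\,e_{i\bmod\lceil2s\rceil}\in\R^{\lceil2s\rceil}.
\]
We have $\mu_{i+1}\ge2^{1/s}\mu_i$, so the terms that share a coordinate grow by factors of at least $4$. If $i$ is the highest position where $\omega$ and $\omega'$ differ, it follows that $\|\Phi(\omega)-\Phi(\omega')\|\asymp\mu_i$. Moreover $\mu_i\ge\ell$. By \eqref{eq:scales}, $\mu_i\le2t$ always, and $\mu_i\gtrsim\rho$ if the two strings lie in different groups. If they lie in the same cluster, then $\mu_i\le2$.

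Choose a set $\Xi\subseteq\{0,1\}^L$ of $q$ vectors such that no four distinct ones sum to zero modulo $2$. A greedy choice works, since at each step at most $q^3<2^L$ vectors are forbidden. Label the strings of each group bijectively by the pairs $(\kappa,\xi)\in\{\pm1\}^{\log j}\times\Xi$. To a string $\omega$ in group $g\in\{1,\dots,H\}$ with label $(\kappa,\xi)$ we associate the vector
\[
\bar x=\Big(\Phi(\omega),\ \rho\,e_g,\ \tfrac{\ell}{L}(\kappa,\xi,1)\Big).
\]
Its third part has norm at most $\ell$, and $\|\bar x\|\lesssim t$. Fix $R\asymp t$ with $R\ge t$ and $R\ge2\|\bar x\|$ for all strings. The data point is
\[
x=\big(\bar x,\sqrt{R^2-\|\bar x\|^2}\big),
\]
which has norm $R$. The added coordinate is a $1$-Lipschitz function of $\bar x$, so we still have $\|x-x'\|\asymp\mu_i$. In particular, clusters have diameter $O(1)$.

A copy is $(s,O(1))$-dimensional. Indeed, the strings in a subset of diameter $R'>0$ agree above some position $i$ with $\mu_i\lesssim R'$. Fixing $h$ more bits splits the subset into at most $2^h$ parts of diameter $O(2^{-h/s}R')$.

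The dataset $\Pc$ consists of $k'/b$ copies, translated by consecutive multiples of $10R$ along the first axis. It has $k'm\ge km/4$ points. A subset of diameter $R'<R$ lies in one copy. A subset of diameter $R'\ge R$ lies in $O(R'/R)$ consecutive copies. It splits into $O((R'/R)(R/r)^s)$ parts of diameter $r$ if $r\le2R$, and into $O(R'/r)$ such parts if $2R<r\le R'$. So $\Pc$ is $(s,\Lambda_0)$-dimensional for a constant $\Lambda_0$. We reserve one more coordinate direction $e_*$ for the centers. In all we use $H+O(L)\le d$ coordinates.

\step{Step 3: the queries on one copy.}
A \emph{cell} is the set of the $q$ points of a copy that have given $g$ and $\kappa$. Fix $\zeta\in\{0,1\}^L$, and let $\nu(x)=\langle\zeta,\xi(x)\rangle\in\{0,\dots,L\}$. Choose a threshold $\tau_{g,\kappa}\in\{-1,\dots,L\}$ for each cell. For each $\kappa$, define
\[
v_\kappa=\Big(0,\ -H^{-1/2}(\tau_{g,\kappa})_{g\le H},\ L\,(L\kappa,\ \zeta,\ -L\log j),\ 0\Big).
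\]
Then $\|v_\kappa\|\le4L^3$ and
\[
\langle x,v_\kappa\rangle=\ell\Big(L\big(\langle\kappa,\kappa(x)\rangle-\log j\big)+\nu(x)-\tau_{g(x),\kappa}\Big).
\]
This equals $\ell(\nu(x)-\tau_{g(x),\kappa})$ if $\kappa=\kappa(x)$, and it is negative otherwise. Let $\eta=c_1/L^3$ for a small constant $c_1\le1/4$. We use the $j+1$ centers
\[
Re_*\qquad\text{and}\qquad R\Big(\eta v_\kappa+\sqrt{1-\eta^2\|v_\kappa\|^2}\;e_*\Big),\quad \kappa\in\{\pm1\}^{\log j},
\]
all of norm $R$. Put $\vartheta=\eta\ell/R\le c_1/L^3$. A point $x$ in a cell with threshold $\tau$ then has cost
\begin{equation}\label{eq:cost}
(2R^2)^{z/2}\big(1-\vartheta(\nu(x)-\tau)_+\big)^{z/2}=(2R^2)^{z/2}-\gamma\Big((\nu(x)-\tau)_++O(\vartheta L^2)\Big),
\end{equation}
where $\gamma=\frac z2\vartheta(2R^2)^{z/2}\asymp t^{z-1}\ell/L^3$. This cost depends on no other threshold.

\step{Step 4: the error in one cell.}
Let $w'$ be real weights supported on at most half of $\Pc$, and let $a_x=w'_x-1$. Fix a cell $F$, and put
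\[
A_\nu=\sum_{x\in F:\ \nu(x)=\nu}a_x,\qquad A_{\max}=\max_\nu|A_\nu|,\qquad Z_\tau=\sum_{\nu=0}^LA_\nu(\nu-\tau)_+.
\]
We have $A_\nu=Z_{\nu-1}-2Z_\nu+Z_{\nu+1}$ and $Z_L=Z_{L+1}=0$. So some $\tau\in\{-1,\dots,L-1\}$ satisfies $|Z_\tau|\ge A_{\max}/4$. By \eqref{eq:cost}, switching the threshold of $F$ between this $\tau$ and $L$ changes $\sum_{x\in F}a_xf_C(x)$ in absolute value by at least $\gamma A_{\max}(1/4-O(\vartheta L^3))$. For small $c_1$, this is at least
\begin{equation}\label{eq:cell}
\frac{\gamma A_{\max}}8\ge\frac{\gamma\,|U_F|}{8(L+1)},\qquad\text{where }U_F=\sum_{x\in F}a_x(-1)^{\nu(x)}.
\end{equation}
Now let $\zeta$ be uniformly random. Then $\mathbb EU_F^2=\sum_{x\in F}a_x^2$. By the choice of $\Xi$, only terms whose indices are equal in pairs survive in the fourth moment, so $\mathbb EU_F^4\le3(\mathbb EU_F^2)^2$. Let $o_F\le q$ be the number of points of $F$ with $w'_x=0$. H\"older's inequality gives
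\begin{equation}\label{eq:moment}
\mathbb E|U_F|\ge\frac{(\mathbb EU_F^2)^{3/2}}{(\mathbb EU_F^4)^{1/2}}\ge\sqrt{\frac{o_F}3}\ge\frac{o_F}{\sqrt{3q}}
\end{equation}
whenever $o_F>0$.

\step{Step 5: the total error.}
Select the $k'/j$ copies with the most points of weight zero. Together they contain at least $k'bm/(2j)\asymp km/t^z$ such points. By \eqref{eq:moment}, some $\zeta$ makes the sum of $|U_F|$ over their cells at least $\Omega(km/(t^z\sqrt q))$. Fix this $\zeta$.

Give each selected copy its $j+1$ centers from Step 3, translated with the copy. In every other copy, place a center on one point of each cluster. The number of centers is
\[
(j+1)\frac{k'}{j}+b\Big(\frac{k'}b-\frac{k'}j\Big)\le2k'\le k.
\]
Each point is within $2R$ of the centers of its own copy and at least $8R$ away from all others. So the copies do not interact, and for any thresholds the true cost is $O(km+(k'/j)\,bm\,t^z)=O(km)$.

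Let $C^+$ use in each cell the threshold that maximizes $\sum_{x\in F}a_xf_C(x)$, and let $C^-$ use the one that minimizes it. By \eqref{eq:cell},
\[
\sum_{x\in\Pc}a_xf_{C^+}(x)-\sum_{x\in\Pc}a_xf_{C^-}(x)\gtrsim\frac\gamma L\cdot\frac{km}{t^z\sqrt q}\asymp\frac{km}{L^4}\cdot\frac{\ell}{t\sqrt q}.
\]
By \eqref{eq:value}, one of the two queries has relative error $\Omega(L^{-4}\Psi_k(m))$.
\end{proof}

\section{Conclusion and Future Work}

We have determined, up to polylogarithmic factors, the coreset size for $(k,z)$-clustering of data of intrinsic dimension $s\ge2$ in a Euclidean space of at least logarithmic dimension. For fixed $k$, this one assumption makes the size subquadratic in $1/\eps$. The size is nevertheless polynomially larger than for data that lie in $\R^s$.

Our lower bound needs $d\gtrsim\log(k/\eps)$, and we do not claim that the upper bound is optimal for constant $d$. We have not treated $s<2$ sharply or optimized the logarithmic factors. It would also be interesting to know how the exponent improves when the data lie on a manifold of prescribed smoothness, and whether a single draw from a determinantal point process can attain the bounds proved here.

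\appendix

\section{Technical results related to Theorems~\ref{thm:chain} and~\ref{thm:upper}}

\subsection{Entropy of distance functions}

\begin{proposition}\label{prop:entropy}
Let $N\ge2$. Let $X\subset\R^d$ be a nonempty set of at most $N$ points that splits into $h$ parts of diameter at most $\rho$. Let $0<\alpha\le R\lesssim N^3\alpha$, and let $\mathcal C$ be the set of points within distance $R$ of every point of $X$. There is a set $Y\subseteq\mathcal C$ with
\[
\log|Y|\lesssim\min\{d,\ h+\rho^2/\alpha^2\}\log N
\]
such that each $c\in\mathcal C$ has a $\tilde c\in Y$ with $\big|\|x-c\|-\|x-\tilde c\|\big|\le\alpha$ for all $x\in X$.
\end{proposition}

\begin{proof}
A maximal $\alpha$-separated subset of $\mathcal C$ has at most $(1+2R/\alpha)^d$ points. This gives the first entry of the minimum. For the second it suffices to reach accuracy $7\alpha$, since we may then replace $\alpha$ by $\alpha/7$.

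Pick a representative in each part, and let $\pi(x)$ be the representative of the part containing $x$. Then $y_x=x-\pi(x)$ has norm at most $\rho$. Given $c\in\mathcal C$, let $x_0$ be a point of $X$ nearest to $c$, and write $c=x_0+rv$ with $r\ge0$ and $\|v\|=1$.

Start from $v'=0$. While some $x$ has $|\langle v-v',y_x\rangle|>\alpha$, add $\pm\alpha y_x/\rho^2$ to $v'$, using the sign of this inner product. Each step lowers $\|v-v'\|^2$ by at least $\alpha^2/\rho^2$. So the process stops within $\rho^2/\alpha^2$ steps, and it has at most $(2N+1)^{\rho^2/\alpha^2}$ possible outcomes.

The \emph{record} of $c$ consists of $x_0$, the integer $\lfloor r/\alpha\rfloor$, the outcome $v'$, and the integers $\lfloor\langle v,\pi-x_0\rangle/\alpha\rfloor$ for the $h$ representatives $\pi$. Since $\diam X\le2R$, the number of records has logarithm $O((h+\rho^2/\alpha^2)\log N)$. Let $Y$ contain one center for each record that occurs.

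Suppose that $c=x_0+rv$ and $\tilde c=x_0+\tilde r\tilde v$ have the same record. Writing $x-x_0=y_x+(\pi(x)-x_0)$ shows that $|\langle v-\tilde v,x-x_0\rangle|\le3\alpha$ for all $x\in X$. The point $c'=x_0+r\tilde v$ is within $\alpha$ of $\tilde c$, and
\[
\big|\|x-c\|^2-\|x-c'\|^2\big|=2r\,|\langle v-\tilde v,x-x_0\rangle|\le6\alpha r.
\]
By the choice of $x_0$ we have $\|x-c\|\ge r$. Hence $\big|\|x-c\|-\|x-c'\|\big|\le6\alpha$, and the total error is at most $7\alpha$.
\end{proof}

\subsection{Short triples}

\begin{proposition}\label{prop:triples}
Let $X$ be $(s,\Lambda)$-dimensional, with diameter at most $2r$ and at most $m$ points. Repeatedly remove a triple of smallest diameter until at most two points remain. The triples satisfy
\[
\sum_G\diam(G)\lesssim rm^{1-1/s},\qquad \sum_G\diam(G)^2\lesssim r^2m^{1-2/s}\log(2m).
\]
\end{proposition}

\begin{proof}
Suppose that $n\ge3$ points remain. If $n\ge3\Lambda$, they split into at most $n/3$ parts of diameter at most $2r(3\Lambda/n)^{1/s}$, and some part contains a triple. If $n<3\Lambda$, every triple obeys the same diameter bound. It remains to sum over $n\le m$. Since $s\ge2$, we have $\sum_{n\le m}n^{-1/s}\le2m^{1-1/s}$ and $\sum_{n\le m}n^{-2/s}\le m^{1-2/s}\sum_{n\le m}1/n$.
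\end{proof}

\subsection{Counting centers across scales}

\begin{proposition}\label{prop:charge}
Let $\Pc$ be $(s,\Lambda)$-dimensional, let $Y\subset\R^d$ be finite, and let $N\ge2$. For each $x\in\Pc$ and each power of two $D$ there is a set $Y(x,D)\subseteq Y$, lying within distance $70D$ of $x$, such that:
\begin{enumerate}[label=(\alph*)]
\item Every point of $Y$ within $69D$ of $x$ is within $D/(3N)$ of a point of $Y(x,D)$, which we call its representative.
\item Let $\mathcal D$ be a set of pairs $(x,D)$ in which the points paired with any one value of $D$ are $D$-separated. Then $\sum_{(x,D)\in\mathcal D}(|Y(x,D)|-1)_+\lesssim|Y|\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Order $Y$ by farthest-first traversal~\cite{Gon85}: each point is a farthest one from the set of its predecessors. Let $\iota(y)$ be the distance from $y$ to its predecessors, with $\iota=\infty$ for the first point. These numbers are nonincreasing along the order. For every $r>0$, each point of $Y$ is at distance less than $r$ from $\{y:\iota(y)\ge r\}$. Hence
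\[
Y(x,D)=\{y\in Y:\ \iota(y)\ge D/(3N),\ \|y-x\|\le70D\}
\]
satisfies (a).

For (b), every point $y$ of $Y(x,D)$ other than the earliest one has $D/(3N)\le\iota(y)\le140D$. A given $y$ satisfies this for $O(\log N)$ values of $D$. For each such value, the packing bound shows that $O(1)$ pairs in $\mathcal D$ have $\|x-y\|\le70D$.
\end{proof}

\section{Technical results related to Corollary~\ref{cor:explicit}}\label{app:rate}

\begin{proposition}\label{prop:rate}
The inequalities \eqref{eq:rate} hold. The equation $\Psi_k(m_*)=\eps$ has a unique solution, and it satisfies $1\le m_*\le\eps^{-s}$.
\end{proposition}

\begin{proof}
Taking $b=t=1$ gives $\Psi_k(m)\ge m^{-1/2-1/s}\ge1/m$. The second inequality holds because $H(b,t,m)/m$ is nonincreasing in $m$.

For the third, suppose that $bt^z\le\lambda k$. Define $b'=\max\{1,b/\lambda\}$ and $(t')^z=\max\{1,t^z/\lambda\}$. Then $b'(t')^z\le k$ and $t/\lambda\le t'\le t$. Since $2s/(s+2)<2$, we have $H(b',t',m)\ge\lambda^{-2}H(b,t,m)$. So passing to $(b',t')$ lowers the maximized expression by a factor of at most $\lambda^{3/2}$.

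Finally, $\Psi_k$ is continuous and strictly decreasing, with $\Psi_k(1)=1$ and $\Psi_k(m)\le m^{-1/s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Since $H$ is nondecreasing in $b$, we may take $b=k/t^z$. Note that $2/(s+2)=p/s$, and put $\psi(t)=t^\theta m^{p/s}$, a nondecreasing function of $t$. Then
\begin{equation}\label{eq:onevar}
m^{1+2/s}\,\Psi_k(m)^2=\max_{1\le t\le k^{1/z}}\min\Big\{\psi(t),\ \frac m{t^2},\ d\,t^{z-2},\ \max\Big\{t^{z-2}\Big(\frac{km}{t^z}\Big)^{p/s},\ \frac k{t^2}\Big\}\Big\}.
\end{equation}
The function $\psi$ meets the four other expressions, in the order listed, at
\[
t_0=m^{\frac{1-p/s}{z+p}},\qquad t_d=d^{1/p}m^{-1/s},\qquad t_1=k^{\frac1{s+z}},\qquad t_2=(km^{-p/s})^{\frac1{z+p}}.
\]
At these points $m^{-1-2/s}\psi(t)$ takes the values
\begin{equation}\label{eq:four}
m^{-\frac{2(s+z)}{s(z+p)}},\qquad d^{\theta/p}m^{-1-\frac zs},\qquad k^{\frac\theta{s+z}}m^{-\frac{s+2-p}{s}},\qquad k^{\frac\theta{z+p}}m^{-1-\frac{2z}{s(z+p)}}.
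\end{equation}

(i) For constant $k$ we have $t\asymp1$, so \eqref{eq:onevar} is of order $\min\{d,m^{p/s}\}$. Solving for $m$ gives the claim, since $s/(s+2-p)=s(s+2)/(s^2+2s+4)$.

(ii) Keeping only the first two entries bounds \eqref{eq:onevar} by $\psi(t_0)$. Suppose that $k,d\ge m$. Then $1\le t_0^z\le m\le k$, and at $t_0$ the last two entries are at least $m/t_0^2$. So the bound is attained. The claim now follows from the first value in \eqref{eq:four}.

(iii) For $z\le2$, all entries other than $\psi$ are nonincreasing in $t$. We have $t_0\ge1$ and $1\le\max\{t_1,t_2\}\le k^{1/z}$. If $t_d\ge1$, the maximum is attained at $\min\{t_0,t_d,\max\{t_1,t_2\}\}$, and $\psi(t_d)=d\,t_d^{z-2}\le d$. If $t_d<1$, the maximum is attained at $t=1$ and equals $d$, and $d\le\psi(t_d)\le\psi(1)$. In both cases \eqref{eq:onevar} equals
\[
\min\big\{d,\ \psi(t_d),\ \psi(t_0),\ \max\{\psi(t_1),\psi(t_2)\}\big\}.
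\]
So $\Psi_k(m)^2$ is the same combination of $d\,m^{-1-2/s}$ and the four functions in \eqref{eq:four}. Each of these is strictly decreasing in $m$. Setting each equal to $\eps^2$ and solving gives the stated formula.
\end{proof}

\end{document}
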